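# Sharp attenuation bounds from the integrated Riccati inequality in model-free stochastic $H_\infty$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-free policy iteration of Sun and Jia for stochastic $H_\infty$ control is initialized with a Riccati inequality integrated along undisturbed trajectories. We ask which attenuation level this inequality certifies when it holds on one window of fixed length $t$, for all initial states and with exact expectations. Consider a mean-square stable loop of dimension $n\ge2$ with drift matrix $F$, and put $\tau=-t\operatorname{tr}F$ and $\nu=t\max|\operatorname{Im}\lambda(F)|$. We prove that the worst-case ratio of the true level to the certified level has exact order $\sqrt{\tau+\min\{n,1+\nu\}}$, with or without multiplicative noise. As $\tau\to0$, this ratio tends to one in all dimensions if and only if the Nyquist condition $\nu<\pi$ holds. For a scalar disturbance with nonsingular Gramian, long windows certify only a multiple of the $H_2$ norm. Finally, we give a solvable problem on which the inequality holds but the iteration does not converge, and a modified inequality that is exact for every window.

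**Keywords:** Reinforcement learning; policy iteration; stochastic $H_\infty$ control; bounded real lemma; aliasing.

## 1. Introduction

Stochastic $H_\infty$ control leads to a game algebraic Riccati equation (GARE), which is usually solved iteratively. The two-loop policy iteration (PI) of Sun and Jia [1], based on the scheme of Dragan and Ivanov [2], restarts every inner loop from one fixed gain. This gain must satisfy a Riccati inequality, which keeps the loop stable against the disturbance gains generated later. By the bounded real lemma [3], the inequality is a certificate of disturbance attenuation.

When the coefficients are unknown, reinforcement learning replaces matrix equations by their integrals along trajectories. Vrabie et al. [4] used this device for linear-quadratic regulation in 2009. Jiang and Jiang [5] then treated completely unknown dynamics, and Li et al. [6] treated multiplicative noise. More recently, Wu and Zhu [7] constructed initial stabilizing gains from data, and Yao and Zhu [8] bounded the errors caused by discrete observations. For a stable loop, the integrated and pointwise Lyapunov *equations* are equivalent.

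Algorithm 2 of [1] applies the same device to the initial Riccati *inequality*, without specifying the window length. If the inequality is imposed on arbitrarily short windows, differentiation recovers its pointwise form. Data, however, are collected on windows of positive length, and an inequality that holds on average need not hold pointwise. For Lyapunov inequalities this is harmless, since decrease over a window still proves stability [9]. We know of no earlier estimate of the $H_\infty$ norm from the integrated Riccati inequality on a fixed window.

In this article, we obtain such estimates for mean-square stable loops and exact expectations. With $\tau$ and $\nu$ as in the abstract, our results are the following.

- We characterize the certified level exactly through state covariances. For a scalar disturbance with nonsingular Gramian, its limit for long windows is an explicit multiple of the $H_2$ norm.
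- The true level exceeds the certified one by a factor of at most $\sqrt n+\frac32\sqrt\tau$. Without noise the factor is at most $\sqrt n+\sqrt{\tau/2}$, and neither coefficient can be lowered.
- We prove dimension-free bounds with matching examples. For $n\ge2$ the worst factor has order $\sqrt{\tau+\min\{n,1+\nu\}}$. Its supremum over all dimensions tends to $\sqrt{\lfloor\nu/\pi\rfloor+1}$ as $\tau\to0$.
- We show that the gap can destroy the convergence of PI, and that a different use of the same data removes it.

The covariance duality below adapts the standard one for $H_\infty$ analysis [10, 11]. The threshold $\nu=\pi$ is familiar from pathological sampling [12].

Section 2 states the problem. Section 3 characterizes the certified level, Section 4 proves the upper bounds, and Section 5 contains the examples and the resulting sharp estimates.

Notations: $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a linear map on $\mathbb S^n$, a star denotes the adjoint for the trace inner product, and $\|\cdot\|$ is the norm induced by $\|\cdot\|_2$.

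## 2. Problem formulation and preliminary results

As in [1], let $W$ be a scalar Brownian motion and consider
$$dX=(AX+B_1u+B_2v)\,ds+(CX+Du)\,dW,$$
with running cost $X^\top QX+u^\top Ru-\gamma^2|v|^2$, where $Q\ge0$ and $R>0$. A nonzero matrix $\Lambda\ge B_2B_2^\top$ is given. Fix a gain $L_u$, write $\Lambda=BB^\top$, and set
$$F=A+B_1L_u,\qquad G=C+DL_u,\qquad Z=Q+L_u^\top RL_u.$$
We study the closed loop
$$dX=(FX+Bv)\,ds+GX\,dW.\tag{1}$$

**Assumption 2.1.** With $v=0$, every solution of (1) satisfies $\mathbb E|X(s)|^2\to0$.

This assumption is in force throughout. Let $\Psi(s,r)$ be the transition matrix of (1), and define
$$\mathcal L(P)=F^\top P+PF+G^\top PG,\qquad \mathcal J_t=\int_0^te^{s\mathcal L}ds,\qquad \mathcal R_\gamma(P)=\mathcal L(P)+Z+\gamma^{-2}P\Lambda P.$$
We have $e^{s\mathcal L^*}(S)=\mathbb E[\Psi(s,0)S\Psi(s,0)^\top]$. Hence $e^{s\mathcal L}$ and $e^{s\mathcal L^*}$ preserve order and decay exponentially. The map $\mathcal J_t$ is invertible, because its eigenvalues are $(e^{t\lambda}-1)/\lambda$ with $\operatorname{Re}\lambda<0$.

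The model-based algorithm of [1] requires $\mathcal R_\gamma(P)\le0$. The model-free algorithm requires instead that, for $v=0$ and $X(0)=x$,
$$x^\top Px-\mathbb E[X(t)^\top PX(t)]\ge\mathbb E\int_0^tX^\top(Z+\gamma^{-2}P\Lambda P)X\,ds.\tag{2}$$
We impose (2) for one $t>0$ and all $x$, and call it the *window inequality*. Since $\mathcal J_t\mathcal L=e^{t\mathcal L}-I$, it is equivalent to
$$\mathcal J_t\mathcal R_\gamma(P)\le0.\tag{3}$$
It then holds for every integer multiple of $t$, so further points of an equally spaced grid add no condition.

**Definition 2.1.** The *certified level* $\gamma_t$ is the infimum of all $\gamma>0$ for which (3) has a solution $P\in\mathbb S^n$. The *true level* $\gamma_0$ is defined by
$$\gamma_0^2=\sup\Big\{\mathbb E\int_0^\infty X^\top ZX\,ds:\ X(0)=0,\ v\text{ progressively measurable},\ \mathbb E\int_0^\infty|v|^2ds=1\Big\}.$$

**Lemma 2.2** (bounded real lemma [3]). *For $\gamma>0$, we have $\gamma>\gamma_0$ if and only if $\mathcal R_\gamma(P)<0$ for some $P\in\mathbb S^n$.*

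Consequently $\gamma_t\le\gamma_0$, and $\gamma_0$ is nondecreasing in $\Lambda$. For $\Lambda=B_2B_2^\top$ it is the $H_\infty$ norm achieved by $L_u$. We seek reverse bounds in terms of $n$ and the two numbers
$$\tau=-t\operatorname{tr}F,\qquad \nu\ge t\max_j|\operatorname{Im}\lambda_j(F)|.$$
From now on $\nu$ may be any such upper bound. The matrix $F$ is Hurwitz because $\mathbb E\Psi(s,0)=e^{sF}$, so $\tau>0$.

**Lemma 2.3.** *To prove $\gamma_0\le K\gamma_t$ with $K$ depending only on $n,\tau,\nu$, it suffices to treat $t=1$ and square invertible $B$. The same holds within the class $G=0$.*

*Proof.* Replacing $(F,G,B,P)$ by $(tF,\sqrt t\,G,tB,P/t)$ preserves $\mathcal R_\gamma(P)$ and reduces the window to length one.

Next, let (3) hold at a level $\gamma'<\gamma$, and let $\mathcal L(P_1)=-I$. Young's inequality gives
$$\mathcal R_\gamma(P+\epsilon P_1)\le\mathcal R_{\gamma'}(P)-\epsilon I+O(\epsilon^2).$$
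Thus (3) is strictly solvable at level $\gamma$, and it remains solvable with $\Lambda+\delta I$ for small $\delta>0$. Therefore $\gamma_0(\Lambda)\le\gamma_0(\Lambda+\delta I)\le K\gamma$. Let $\gamma\downarrow\gamma_t$. ∎

The loss in (2) comes from forming the quadratic term before averaging. Reversing this order gives an exact condition.

**Proposition 2.4.** *Define $\bar P\in\mathbb S^n$ by $x^\top\bar Px=t^{-1}\mathbb E\int_0^tX^\top PX\,ds$, with $v=0$ and $X(0)=x$. Then*
$$x^\top Px-\mathbb E[X(t)^\top PX(t)]\ge t\,x^\top(Z+\gamma^{-2}\bar P\Lambda\bar P)x\quad\text{for all }x$$
*if and only if $\mathcal R_\gamma(\bar P)\le0$. Every solution of the Riccati inequality arises in this way.*

*Proof.* We have $\bar P=\mathcal J_t(P)/t$ and $e^{t\mathcal L}(P)-P=t\mathcal L(\bar P)$, and $\mathcal J_t$ is invertible. ∎

## 3. Covariance characterization of the certified level

In this section, we identify the disturbances that the window inequality controls.

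**Definition 3.1.** A *covariance pair* is a pair $(\Pi,V)$ such that $\Pi\ge0$ and
$$\mathcal L^*(\Pi)+BV^\top+VB^\top=0.\tag{4}$$
Its *energy* is $e(\Pi,V)=\sup_L\{2\operatorname{tr}(LV)-\operatorname{tr}(L\Pi L^\top)\}$. The pair is *visible* if $\Pi=\mathcal J_t^*(S)$ for some $S\ge0$.

The energy is positively homogeneous and subadditive. It equals $\operatorname{tr}(V^\top\Pi^{-1}V)$ when $\Pi>0$. In that case we may change state coordinates so that $\Pi=I$, without affecting $e$, $\tau$ or $\nu$.

**Proposition 3.2.** *The certified level satisfies*
$$\gamma_t^2=\sup\Big\{\frac{\operatorname{tr}(Z\Pi)}{e(\Pi,V)}:\ (\Pi,V)\text{ visible},\ 0<e(\Pi,V)<\infty\Big\}.$$

*Proof.* For a covariance pair and $L=\gamma^{-2}B^\top P$, equation (4) gives
$$\operatorname{tr}(\Pi\mathcal R_\gamma(P))=\operatorname{tr}(Z\Pi)-\gamma^2\big[2\operatorname{tr}(LV)-\operatorname{tr}(L\Pi L^\top)\big].\tag{5}$$
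If the pair is visible and (3) holds, the left side is nonpositive. Hence $\operatorname{tr}(Z\Pi)\le\gamma^2e(\Pi,V)$.

Conversely, let $0<\gamma<\gamma_t$. The function $\operatorname{tr}(S\mathcal J_t\mathcal R_\gamma(P))$ is convex in $P$ and linear in $S$ on the compact set $\{S\ge0,\ \operatorname{tr}S=1\}$. Its maximum over $S$ is positive for every $P$. By the minimax theorem, some $S$ makes it nonnegative for all $P$.

Put $\Pi=\mathcal J_t^*(S)\ne0$. A quadratic function that is bounded below attains its minimum, say at $P_0$. The first-order condition is (4) with $V=\Pi L^\top$ and $L=\gamma^{-2}B^\top P_0$. Then $e=\operatorname{tr}(L\Pi L^\top)$, and (5) yields $\operatorname{tr}(Z\Pi)\ge\gamma^2e$. Finally, $e=0$ would force $V=0$ and hence $\Pi=0$. ∎

For $H\ge0$, let $\Gamma_H=\int_0^\infty e^{s\mathcal L^*}(BHB^\top)\,ds$, and write $\Gamma=\Gamma_I$. The pair $(\Gamma_H,BH/2)$ is visible for every $t$, since
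$$\Gamma_H=\mathcal J_t^*\sum_{k\ge0}e^{kt\mathcal L^*}(BHB^\top).$$
If $\Gamma>0$, multiplying $\mathcal L^*(\Gamma)+BB^\top=0$ by $\Gamma^{-1}$ and taking traces gives
$$\operatorname{tr}(B^\top\Gamma^{-1}B)\le-2\operatorname{tr}F,\quad\text{with equality if }G=0.\tag{6}$$

**Lemma 3.3.** *Let $b,k\in\mathbb R^n$ and $P_0\in\mathbb S^n$ satisfy $b^\top P_0b<b^\top k$. Then there is a symmetric $P>P_0$ with $Pb=k$.*

*Proof.* For small $\delta>0$, the vector $r=k-(P_0+\delta I)b$ satisfies $b^\top r>0$. Take $P=P_0+\delta I+rr^\top/(b^\top r)$. ∎

**Theorem 3.4.** *Suppose that $B$ has one column and $\Gamma>0$. Then*
$$\lim_{t\to\infty}\gamma_t^2=\inf_{t>0}\gamma_t^2=\frac{4\operatorname{tr}(Z\Gamma)}{B^\top\Gamma^{-1}B}.$$
*For $G=0$, this is $2/|\operatorname{tr}F|$ times the squared $H_2$ norm $\operatorname{tr}(Z\Gamma)$.*

*Proof.* Proposition 3.2, applied to $(\Gamma,B/2)$, gives the lower bound for every $t$. Now let $\gamma^2$ exceed the displayed value, and set
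$$k=\tfrac12\gamma^2\Gamma^{-1}B,\qquad P_0=\int_0^\infty e^{s\mathcal L}(Z+\gamma^{-2}kk^\top)\,ds.$$
Then $B^\top P_0B=\operatorname{tr}(Z\Gamma)+\frac14\gamma^2B^\top\Gamma^{-1}B<B^\top k$. Choose $P>P_0$ with $PB=k$. As $t\to\infty$, the matrices of the two sides of (2) tend to $P$ and $P_0$. Thus (2) holds for all large $t$. The last claim follows from (6). ∎

To estimate $\gamma_0$, we must dominate the covariance produced by an arbitrary disturbance by a visible one. We do so by writing the disturbance as an average of trains of equally spaced impulses.

**Lemma 3.5.** *Let $t=1$ and let $B$ be invertible. Let $v$ be square integrable with $U=\mathbb E\int_0^\infty vv^\top ds>0$. Let $X$ solve (1) with $X(0)=0$, and put $\Pi_0=\mathbb E\int_0^\infty XX^\top ds$. Then there are $S\ge0$ and $Y$ with the following properties, where $\Sigma=e^{\mathcal L^*}(S)$.*

*(i) In any state coordinates, $YU^{-1}Y^\top\le\Sigma$ and $\|Y+BU\|_F^2\le\|S\|_2\operatorname{tr}U$.*

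*(ii) For every $H>0$, the matrices*
$$\Pi=\mathcal J_1^*(S)+\Gamma_H,\qquad V=Y+\tfrac12B(U+H)\tag{7}$$
*form a visible pair with $\Pi>\Pi_0$. In particular, $\operatorname{tr}(Z\Pi_0)\le\gamma_1^2\,e(\Pi,V)$.*

*Proof.* Define
$$\eta(r)=\sum_{j=0}^{\lfloor r\rfloor}\Psi(r,r-j)Bv(r-j),\qquad \xi(r)=\eta(r)-Bv(r).$$
The matrix $\Psi(r+s,r)$ is independent of the past at time $r$ and is distributed as $\Psi(s,0)$. The $L^2$ norm of the $j$-th summand therefore decays exponentially in $j$, so $\eta$ and $\xi$ are square integrable. Put
$$S=\mathbb E\int_0^\infty\eta\eta^\top dr,\qquad Y=\mathbb E\int_0^\infty\xi v^\top dr.$$
We have $\xi=0$ on $[0,1)$ and $\xi(r+1)=\Psi(r+1,r)\eta(r)$. Hence $\mathbb E\int\xi\xi^\top dr=\Sigma$. Also $Y+BU=\mathbb E\int\eta v^\top dr$. Both claims in (i) now follow from the Cauchy–Schwarz inequality.

Expanding $\eta=\xi+Bv$ gives
$$\mathcal L^*\mathcal J_1^*(S)=\Sigma-S=-BY^\top-YB^\top-BUB^\top.$$
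Thus $(\mathcal J_1^*(S),Y+BU/2)$ is a visible pair, and so is (7).

By variation of constants,
$$X(s)=\int_0^{\min\{1,s\}}\Psi(s,s-\sigma)\eta(s-\sigma)\,d\sigma.$$
Apply Jensen's inequality in $\sigma$, take expectations, and integrate in $s$. This yields $\Pi_0\le\int_0^1e^{\sigma\mathcal L^*}(S)\,d\sigma$. Since $\Gamma_H>0$, we get $\Pi>\Pi_0$. The last assertion follows from Proposition 3.2. ∎

## 4. Attenuation analysis of the window inequality

The theorems of this section hold for every $t>0$ and every $B$. In the proofs, Lemma 2.3 allows us to take $t=1$ and $B$ invertible. We also fix a disturbance with $\operatorname{tr}U=1$ and $U>0$. Such disturbances are dense in the unit sphere. Hence a bound $e(\Pi,V)\le K^2$ for the pair (7), uniform in the disturbance, proves $\gamma_0\le K\gamma_t$.

### 4.1. Bounds in terms of the dimension

**Theorem 4.1.** *Under Assumption 2.1, the following bounds hold.*

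*(i) $\gamma_0\le\big(\sqrt n+\frac32\sqrt\tau\big)\gamma_t$.*

*(ii) If $G=0$ or $\tau\le n/8$, then $\gamma_0\le\big(\sqrt n+\sqrt{\tau/2}\big)\gamma_t$.*

*(iii) $\gamma_0\le\big(K_n+\sqrt{\tau/2}\big)\gamma_t$, where $K_n$ depends only on $n$.*

*Proof.* Take $H=cU$ in (7), with $c>0$, and choose coordinates in which $\Pi=I$. Put
$$\tilde B=BU^{1/2},\qquad \tilde V=VU^{-1/2},\qquad \tilde Y=YU^{-1/2}=\tilde V-\tfrac{1+c}2\tilde B.$$
Write $w=\|\tilde V\|_F$, $b=\|\tilde B\|_F$, $p=\operatorname{tr}(\tilde B^\top\tilde V)$ and $g=\|G\|_F^2$. Since $U\le I$, we have $e(\Pi,V)\le w^2$. With $N=\tilde B\tilde V^\top+\tilde V\tilde B^\top$, equation (4) and its trace read
$$F+F^\top+GG^\top=-N,\qquad 2p+g=2\tau.\tag{8}$$

We estimate $\operatorname{tr}\Sigma$ from both sides. Lemma 3.5(i) gives
$$\operatorname{tr}\Sigma\ge\|\tilde Y\|_F^2=w^2-(1+c)p+\tfrac14(1+c)^2b^2.\tag{9}$$
For the upper estimate, let $M=\int_0^1s\,e^{s\mathcal L^*}(S)\,ds$. Then $0\le M\le\mathcal J_1^*(S)\le I$, and integration by parts gives $\Sigma=\mathcal J_1^*(S)+\mathcal L^*(M)$. By (8),
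$$\operatorname{tr}\Sigma\le n+\operatorname{tr}\big(M(G^\top G-GG^\top-N)\big)\le n+g-\operatorname{tr}(MN).$$
For every $\theta>0$,
$$-N\le\tfrac12(\theta\tilde V-\theta^{-1}\tilde B)(\theta\tilde V-\theta^{-1}\tilde B)^\top.$$
Choosing $\theta^2=2/(1+c)^2$ and using $0\le M\le I$, we obtain
$$\operatorname{tr}\Sigma\le n+g+\frac{w^2}{(1+c)^2}+\tfrac14(1+c)^2b^2-p.\tag{10}$$
The terms in $b$ cancel between (9) and (10). Substituting $p=\tau-g/2$ leaves
$$w^2\le\Big(1+\frac1{c(c+2)}\Big)\Big(n+c\tau+\big(1-\tfrac c2\big)g\Big).\tag{11}$$
The term in $g$ can be dropped if $G=0$ or $c\ge2$.

For (ii), put $r=\sqrt{\tau/(2n)}$ and $c=1/(2r)$. The condition $c\ge2$ is then equivalent to $\tau\le n/8$. The two factors in (11) are at most $1+r$ and $n(1+r)$, which proves (ii).

For (i), it remains to treat $\tau>n/8$. Taking $c=2$ gives
$$w^2\le\tfrac98n+\tfrac94\tau\le\big(\sqrt n+\tfrac32\sqrt\tau\big)^2.$$

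For (iii), let $d=n(n+1)/2$ and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathcal L^*$, with multiplicity. Define $\phi_j(r)=d\,e^{\lambda_jr}$ on $[0,1/d]$ and $\phi_j=0$ elsewhere. Then $\|\phi_j\|_{L^1}\le1$ and $\|\phi_j\|_{L^\infty}\le d$. Expanding into convolutions gives
$$\prod_{j=1}^d\Big(1-\int\phi_j(r)e^{-rz}dr\Big)=1-\int_0^1\phi(r)e^{-rz}dr,\qquad |\phi|\le d\,2^d.$$
This entire function is divisible by the characteristic polynomial of $\mathcal L^*$, so it vanishes at $\mathcal L^*$. Therefore
$$\Sigma=\int_0^1\operatorname{Re}\phi(r)\,e^{(1-r)\mathcal L^*}(S)\,dr\le d\,2^dI.$$
It follows that $\|\tilde Y\|_F\le K_n:=(nd\,2^d)^{1/2}$. Since $p\le\tau$,
$$w^2=\operatorname{tr}(\tilde V^\top\tilde Y)+\tfrac{1+c}2p\le K_nw+\tfrac{1+c}2\tau.$$
Thus $\gamma_0\le\big(K_n+\sqrt{(1+c)\tau/2}\big)\gamma_t$ for every $c>0$. Let $c\to0$. ∎

**Remark 4.2.** Since $\tau=-\log\det\mathbb E\Psi(t,0)$, the factors in Theorem 4.1 are determined by the mean states at the end of the window. No coefficient of the system is needed to evaluate them.

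### 4.2. Bounds in terms of the bandwidth

We now remove the dimension. The key point is that, in coordinates where a covariance is the identity, the spectrum of $F$ controls the norm of the whole operator $\mathcal L^*$. The proof uses the Schur form, as in Henrici's estimates of the departure from normality [13].

**Lemma 4.3.** *Let $t=1$, let $(I,V)$ be a covariance pair, and put $\beta=\|B\|_F\|V\|_F$. Then*
$$\|\mathcal L^*(I)\|_2\le2\beta,\qquad \|\mathcal L^*\|\le2\nu+5\tau+8\beta.$$

*Proof.* The first bound follows from (4). The trace of (4) gives $\|G\|_F^2\le2\tau+2\beta$, and then (4) gives $\|F+F^\top\|_F\le2\tau+4\beta$.

The matrix $F$ is unitarily similar to $i\Omega+E$, where $\Omega$ is real diagonal with $\|\Omega\|_2\le\nu$, and $E$ is upper triangular with real diagonal. For such $E$ we have $2\|E\|_F^2\le\|E+E^*\|_F^2=\|F+F^\top\|_F^2$. Hence $\|F\|_2\le\nu+\sqrt2(\tau+2\beta)$. Now use $\|\mathcal L^*\|\le2\|F\|_2+\|G\|_F^2$. ∎

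We also need the Bernoulli expansion
$$\frac z{e^z-1}=1-\frac z2+z\psi(z),\qquad |z|<2\pi.$$
The function $\psi$ is odd, and its coefficient of $z^{2k-1}$ has modulus $2\zeta(2k)(2\pi)^{-2k}\le\frac1{12}(2\pi)^{2-2k}$. Thus, if $m\ge1$ and $\|\mathcal L^*\|/m\le\ell<2\pi$, then
$$(\mathcal J_{1/m}^*)^{-1}=m+\Big(\psi(\mathcal L^*/m)-\frac12\Big)\mathcal L^*,\qquad \|\psi(\mathcal L^*/m)\|\le\chi(\ell):=\frac{\ell}{12\,(1-\ell^2/(4\pi^2))}.\tag{12}$$

**Theorem 4.4.** *Under Assumption 2.1, the following bounds hold in every dimension.*

*(i) $\gamma_0^2\le(4+4\nu+210\tau)\gamma_t^2$.*

*(ii) $\gamma_0\le\big(\sqrt{\lfloor\nu/\pi\rfloor+1}+K_\nu\sqrt\tau\big)\gamma_t$, where $K_\nu$ depends only on $\nu$.*

*(iii) If $\nu\le\nu_0<\pi$, then $\gamma_0^2\le\big(1+K\tau(\tau+\nu)\big)\gamma_t^2$, where $K$ depends only on $\nu_0$.*

*Proof.* Take $H=I$ in (7), choose coordinates in which $\Pi=I$, and put $w=\|V\|_F$. Then $e(\Pi,V)=w^2$. Since $\Gamma\le I$, (6) gives $\|B\|_F^2\le2\tau$. Write $V=(Y+BU)+\frac12B(I-U)$. By Lemma 3.5(i),
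$$w\le\|S\|_2^{1/2}+\sqrt{\tau/2},\qquad \beta\le\sqrt{2\tau}\,w.\tag{13}$$

We have $I=\mathcal J_1^*(S')$ for some $S'\ge S$. For an integer $m\ge1$, let $S_m=\sum_{j=0}^{m-1}e^{j\mathcal L^*/m}(S')$. Then $S_m\ge S$ and $\mathcal J_{1/m}^*(S_m)=I$. By (12) and Lemma 4.3,
$$\|S\|_2\le m+(1+2\chi(\ell))\beta\qquad\text{whenever }\|\mathcal L^*\|/m\le\ell<2\pi.\tag{14}$$

(i) Take $m=\lceil\|\mathcal L^*\|/\pi\rceil$ and $\ell=\pi$. Since $\chi(\pi)<1/2$, Lemma 4.3 and (14) give $\|S\|_2\le1+\nu+2\tau+5\beta$. By (13),
$$w^2\le2+2\nu+5\tau+10\sqrt{2\tau}\,w\le2+2\nu+105\tau+\tfrac12w^2.$$
Hence $w^2\le4+4\nu+210\tau$.

(ii) Take $m=\lfloor\nu/\pi\rfloor+1$, so that $\pi m>\nu$. For $\tau\le1$, the preceding bound on $w$ gives $\beta=O(\sqrt\tau)$, with a constant depending only on $\nu$. Below a threshold for $\tau$ that depends only on $\nu$, we therefore have $5\tau+8\beta\le\pi m-\nu$. Then (14) applies with $\ell=\pi+\nu/m$, and (13) gives the claim. Above the threshold, the claim follows from (i) after enlarging $K_\nu$.

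(iii) By (i), it again suffices to treat $\tau$ below a threshold depending only on $\nu_0$. We use a different visible pair.

Let $V_0=\mathbb E\int_0^\infty Xv^\top ds$. By Itô's formula, $(\Pi_0,V_0)$ is a covariance pair. Its energy is at most one, because $2v^\top LX-|LX|^2\le|v|^2$. The Cauchy–Schwarz inequality gives $V_0V_0^\top\le\Pi_0$. Set
$$(\Pi_1,V_1)=(\Pi_0,V_0)+\frac2\tau\Big(\Gamma,\frac B2\Big).$$
By (6), its energy is at most two. In coordinates where $\Pi_1=I$, (6) and Lemma 4.3 give
$$\|B\|_F\le\tau,\qquad\|V_0\|_2\le1,\qquad\|V_1\|_F\le\sqrt2,\qquad\|\mathcal L^*\|\le\ell:=2\nu+17\tau.$$
For small $\tau$ we have $\ell\le\pi+\nu_0$, and so $\chi(\ell)=O(\tau+\nu)$.

For $j=0,1$, put $N_j=BV_j^\top+V_jB^\top$. By (12),
$$T_j:=(\mathcal J_1^*)^{-1}(\Pi_j)=\Pi_j+\tfrac12N_j-\psi(\mathcal L^*)(N_j).$$
Completing the square gives
$$\Pi_0+\tfrac12N_0\ge(V_0+\tfrac12B)(V_0+\tfrac12B)^\top-\tfrac14BB^\top\ge-\tfrac14\tau^2I.$$
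Thus $T_0\ge-\delta I$, where $\delta=\tau^2/4+2\tau\chi(\ell)$. For small $\tau$ we also have $T_1\ge\big(1-\sqrt2\,\tau(1+2\chi(\ell))\big)I\ge\frac12I$.

Therefore $(\Pi_0,V_0)+2\delta(\Pi_1,V_1)$ is visible. Its covariance dominates $\Pi_0$ and its energy is at most $1+4\delta$. Proposition 3.2 completes the proof. ∎

## 5. Examples and sharpness

All examples in this section are noise-free and have $L_u=0$ and $\Lambda=B_2B_2^\top$.

**Example 1.** (A fast mode that does not enter the cost) For $a,q>0$, let
$$F=\begin{bmatrix}-1&0\\0&-a\end{bmatrix},\qquad B=\begin{bmatrix}1\\a\end{bmatrix},\qquad Z=\begin{bmatrix}q&0\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}q&-q/a\\-q/a&1/a+q/a^2\end{bmatrix}.$$
The transfer function is $\sqrt q/(s+1)$, so $\gamma_0^2=q$. Since $PB=(0,1)^\top$, at level $\gamma=1$ we obtain
$$-\mathcal J_t\mathcal R_1(P)=\begin{bmatrix}\frac q2(1-e^{-2t})&-\frac qa(1-e^{-(1+a)t})\\[2pt]-\frac qa(1-e^{-(1+a)t})&\big(\frac1{2a}+\frac q{a^2}\big)(1-e^{-2at})\end{bmatrix}.$$
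This matrix is positive semidefinite whenever
$$q\le\frac{a(1-e^{-2t})(1-e^{-2at})}{4(1-e^{-(1+a)t})^2}.\tag{15}$$
For fixed $t$, the right side is unbounded in $a$. So no window is short enough for all two-dimensional systems. If instead $(1+a)t=\tau$ is fixed and $t\to0$, the right side tends to $\frac\tau2\coth\frac\tau2$.

**Example 2.** (Aliased modes) Let $t=1$, let $m\ge1$ be an integer, and let $0<q<m$. We first work on $\mathbb C^m$, with conjugate transposes. Put
$$F=\operatorname{diag}\big(i\pi(2j-m-1)\big)_{j=1}^m-\epsilon I,\qquad B=\epsilon\mathbf 1,\qquad Z=q\,e_le_l^\top,$$
where $\mathbf 1$ is the vector of ones and $e_l$ is the coordinate vector with $l=\lceil m/2\rceil$. Only one mode enters the cost, so $\gamma_0^2=q$.

Since $\mathbf 1^\top(I+Z)\mathbf 1/2<m$, Lemma 3.3 gives $P_1>(I+Z)/2$ with $P_1\mathbf 1=\mathbf 1$. Take $P=P_1/\epsilon$ and $\gamma=1$. The frequencies differ by nonzero multiples of $2\pi$. Hence, as $\epsilon\to0$,
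$$P-e^{\mathcal L}(P)=(1-e^{-2\epsilon})P\to2P_1,\qquad \mathcal J_1(Z+\mathbf 1\mathbf 1^\top)\to Z+I.$$
Thus (2) holds for all small $\epsilon>0$.

Separating real and imaginary parts gives a real example of dimension $2m$ with two disturbances. For odd $m$, restriction to the invariant real subspace $\{x:x_j=\bar x_{m+1-j}\}$ gives a real example of dimension $m$ with one disturbance. In both cases we can take $\nu=(m-1)\pi$, the number $\tau$ is arbitrarily small, and $\gamma_0^2\ge q\gamma_t^2$.

We now combine the examples with Section 4. For $\tau>0$ and $\nu\ge0$, let $\rho(n,\tau,\nu)$ be the least $K$ such that $\gamma_0\le K\gamma_t$ for all $n$-dimensional mean-square stable loops, all weights, and all windows with $-t\operatorname{tr}F\le\tau$ and $t\max|\operatorname{Im}\lambda(F)|\le\nu$.

**Theorem 5.1.** *Let $n\ge2$ and $m=\lfloor\nu/\pi\rfloor+1$. Then $\rho=\rho(n,\tau,\nu)$ has the following properties.*

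*(i) $\frac1{11}\big(\tau+\min\{n,1+\nu\}\big)\le\rho^2\le210\big(\tau+\min\{n,1+\nu\}\big)$.*

*(ii) For fixed $\nu$ and $\tau\to0$, we have $\rho^2\to m$ uniformly in $n\ge2m$. If $n\le m$ is odd, then $\rho^2\to n$.*

*(iii) For fixed $n,\nu$ and $\tau\to\infty$, we have $\rho^2/\tau\to1/2$.*

*(iv) If $\nu\le\tau\le1$, then $\tau^2/13\le\rho^2-1\le K\tau^2$ with an absolute constant $K$.*

*The same statements hold if only noise-free loops are admitted.*

*Proof.* All upper bounds follow from Theorems 4.1 and 4.4.

The dimension of either example can be raised by adding decoupled states with zero weight and arbitrarily slow decay. Example 1 then gives $\rho^2\ge\frac\tau2\coth\frac\tau2$. This is at least $\tau/2$ for all $\tau$, and at least $1+\tau^2/13$ for $\tau\le1$. This proves (iii) and (iv).

Example 2 gives $\rho^2\ge m$ if $n\ge2m$, and $\rho^2\ge k$ for every odd $k\le\min\{n,m\}$. This proves (ii). The largest such $k$ is at least $\min\{n,1+\nu\}/(2+2\pi)$. Together with $\rho^2\ge\tau/2$ and $4+2\pi<11$, this proves (i). ∎

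Parts (ii) and (iii) show that both coefficients in Theorem 4.1(ii) are optimal. We do not know whether that bound remains valid with noise when $\tau>n/8$.

**Example 3.** (Failure of PI) Let $C=D=0$, $R=\gamma=1$, $t=1/4$, and
$$A=\begin{bmatrix}-1&0\\0&-100\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\100\end{bmatrix},\qquad Q=\begin{bmatrix}8&0\\0&0\end{bmatrix}.$$
The GARE $A^\top P+PA+Q+P(B_2B_2^\top-B_1B_1^\top)P=0$ has the stabilizing solution $\operatorname{diag}(4,0)$. Its control $u=-4x_1$ achieves the level $\sqrt{24}/5<1$. The gain $L_u=0$ has true level $\sqrt8$. Nevertheless it satisfies (2) at level one, because the right side of (15) exceeds $9$.

We run the iteration of [1] from this gain, with exact policy evaluation and with inner loops carried to their limits. The disturbance gain starts at zero and has the form $(l,0)$. Each inner loop restarts from the control gain $(k,0)$ with $k=0$. As long as the Lyapunov equations are nonsingular, their solutions are $\operatorname{diag}(p,0)$, where
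$$2\mu p+k^2+8-l^2=0,\qquad \mu=l-1+k.$$
The improvement step $k\leftarrow-p$ becomes
$$\mu\leftarrow\frac12\Big(\mu+\frac{9-2l}{\mu}\Big).$$
For $l<9/2$ and $l\ne1$, this square-root iteration converges to $\operatorname{sign}(l-1)\sqrt{9-2l}$. The outer update $l\leftarrow p$ is therefore
$$l\leftarrow l-1-\operatorname{sign}(l-1)\sqrt{9-2l}.$$
The first values are $0$, $2$ and $1-\sqrt5$. If $l<1$, the next value is below $\sqrt7$ and exceeds $l$ by more than $\sqrt7-1$. If $1<l<\sqrt7$, the next value is below $l-1$. Hence $l$ stays below $\sqrt7$, and consecutive values always differ by more than one.

The iteration thus either meets a singular Lyapunov equation or never satisfies an outer stopping tolerance below one. The condition of Proposition 2.4 rejects this initial gain for every window length.
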